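\documentclass[12pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumptions}{Assumptions}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\pitil}{\tilde{\pi}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Gap}{\mathsf{Gap}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Dom}{\mathrm{Dom}}
\newcommand{\md}{\mathrm{d}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\fm}{\mathfrak{m}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{\bf The Apogee to Apogee Path Sampler on convex measures: spectral gaps for exact and leapfrog dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
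\maketitle

\begin{abstract}
Hamiltonian Monte Carlo with a fixed integration time has no spectral gap on heavy-tailed targets. The Apogee to Apogee Path Sampler (AAPS) replaces the integration time by a count, $K$, of local maxima of the potential. We study AAPS, with points weighted by their density, on targets proportional to $V^{-(d+\nu)}$ on $\R^d$, where $V$ is smooth and convex with a unique minimum and $1\le\nu\le d$. These range from Cauchy to log-concave distributions. Under exact dynamics we prove that the gap is at least a constant times $\nu/(d+\nu)$ once $K$ exceeds a threshold bounded in terms of $d$, $\nu$ and the eccentricity of the contours alone. No bound on the derivatives of $V$ is needed. On Student targets, no sampler that alternates Gaussian momentum refreshment with a nearly energy-conserving move can improve on this order. If $V^2$ is strongly convex with a bounded Hessian and $d\ge3$, the same order holds for every $K\ge0$, up to a power of the condition number. Under gradient and Hessian bounds that cover Student and logistic targets, we also obtain a gap of order at least $\nu/(d+\nu)$ for the leapfrog implementation. This requires $K$ above a threshold, a step size below an explicit bound, and paths that are truncated, rather than rejected, when the energy drifts.
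\end{abstract}

\section{Introduction}
\label{sec.intro}

Hamiltonian Monte Carlo (HMC; Duane et al., 1987; Neal, 2011) explores a density $\pi=e^{-U}$ on $\R^d$ by drawing a Gaussian momentum and following Hamiltonian dynamics for a chosen time. A good time is hard to find, and this has led to samplers that read it from the trajectory. The best known is the no U-turn sampler of Hoffman and Gelman (2014). Sherlock et al.\ (2023) proposed the \emph{Apogee to Apogee Path Sampler} (AAPS), which cuts the trajectory at its \emph{apogees}, the local maxima of $U$, and samples from $K+1$ consecutive pieces. They argued that the right $K$ depends on the shape of the target, such as its eccentricity, and not on its scale. Their evidence was numerical, together with a Gaussian process limit for product targets.

The strongest test of that claim is a target with no single scale. In a polynomial tail, a useful move from $x$ takes a time proportional to $|x|$. Livingstone et al.\ (2019) show that HMC with a position-independent integration time is not geometrically ergodic on such targets. They recover geometric ergodicity for an idealised position-dependent time, for a one-dimensional family of targets. Gruffaz et al.\ (2026) show that the no U-turn sampler with a bounded depth also fails on heavy tails. The usual remedy is to transform the space (Johnson and Geyer, 2012), and recent quantitative results take that route (Bre\v{s}ar and Mijatovi\'c, 2026; Milinanni et al., 2026).

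For light tails much more is known. Cao et al.\ (2023), Eberle and L\"orler (2024), Mitra et al.\ (2026) and Bou-Rabee (2026) obtain accelerated rates for kinetic samplers whose time scale is chosen independently of the state. Oberd\"orster (2025) analyses the no U-turn sampler on Gaussian targets, and Balasubramanian (2026) on strongly log-concave targets with a regular Hessian. All of these results assume log-concavity or a Poincar\'e inequality, and so exclude polynomial tails.

We consider the convex measures of Borell (1975), $\pi\propto V^{-(d+\nu)}$ with $V$ convex, and AAPS with its simplest weighting scheme. Put $\gamma=\nu/(d+\nu)$. For $1\le\nu\le d$, Theorem~\ref{thm.exact} shows that AAPS with exact dynamics has a spectral gap of order at least $\gamma$ once $K$ exceeds a multiple of an intrinsic number $N$: the largest mean number of apogees per visit to a set of probability at most $3/4$. We bound $N$ by a multiple of $d\xi/\gamma^2$, where $\xi$ is the eccentricity of the contours. Thus one value of $K$ serves all targets with the same $d$, $\nu$ and $\xi$, whatever their scale and however steep their walls. Theorem~\ref{thm.smallK} treats every $K\ge0$ under curvature bounds. Theorem~\ref{thm.leap} gives a gap of order at least $\gamma$ for the leapfrog implementation, with an explicit step size, for a class of targets with bounded gradients. For that theorem we make one change to the algorithm's stability check. On Student targets the order $\gamma$ cannot be improved by any choice of integration time.

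The difficulty is that apogees may cluster, so a path with $K$ apogees need not be long. We never bound the length of a path from below. We use only that the mean output of AAPS changes by at most $1/(K+1)$ across an apogee, and we test this against the solution of an obstacle problem. The solution has small support, so the first moment of the number of apogees suffices. Several ingredients are borrowed. Testing against a solution of a divergence equation is the method of Cao et al.\ (2023) and Eberle and L\"orler (2024), and of Kook and Vempala (2026) for hit-and-run. The obstacle problem is partial balayage (Gustafsson and Sakai, 1994), which Ouyang et al.\ (2026) use for dimension-free bounds on Riesz transforms. Bochner's formula with negative dimension appears in Ohta (2016) and Kolesnikov and Milman (2017), and our truncation argument follows Bakry et al.\ (1995).

Section~\ref{sec.setup} defines the targets and the sampler. Section~\ref{sec.gaps} states the main results, Section~\ref{sec.toy} applies them to Student and logistic targets, and Section~\ref{sec.disc} discusses their limitations. The longer proofs are in the appendices.

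\section{Hamiltonian dynamics and the Apogee to Apogee Path Sampler}
\label{sec.setup}

\subsection{Targets and dynamics}

The following assumptions hold throughout.

\begin{assumptions}
\label{ass.convex}
The dimension is $d\ge2$, and $\pi=e^{-U}\propto V^{-\beta}$, where $\beta=d+\nu$ and $1\le\nu\le d$. The function $V$ is $C^\infty$ and convex, with a unique minimum, which we normalise to be $V(0)=1$. We write $\gamma=\nu/\beta$.
\end{assumptions}

Convexity of $V$ is equivalent to
\begin{equation}
\label{eq.convex}
\nabla^2U+\beta^{-1}\nabla U\nabla U^\top\succeq0 .
\end{equation}
A target that satisfies \eqref{eq.convex} with a larger $\nu$, or is log-concave, also satisfies it with $\nu=d$ and $\gamma=1/2$. Note that $d\gamma\ge2/3$. Since $\pi$ is integrable, the sublevel sets of $V$ are compact.

We use the identity mass matrix. For $z=(x,p)$ let $H(z)=U(x)+|p|^2/2$ and $\pitil\propto e^{-H}$. The exact dynamics, $z_t=(x_t,p_t)$, solve $\dot x=p$, $\dot p=-\nabla U(x)$. A leapfrog step of length $t$ is
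\[
\Phi_t(x,p)=\Big(y,\;p-\tfrac t2\{\nabla U(x)+\nabla U(y)\}\Big),\qquad y=x+tp-\tfrac{t^2}2\nabla U(x).
\]
It preserves volume and has inverse $\Phi_{-t}$. For a step size $\epsilon$ we write $\Phi=\Phi_\epsilon$ and $z_i=\Phi^i(z)$.

Expectations are taken with $z\sim\pitil$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\pitil)$, which contains $L^2(\pi)$. For matrices, $|\cdot|$ is the Frobenius norm and $|\cdot|_\op$ the operator norm. The letters $c$ and $C$ denote universal positive constants that may change between occurrences, and $a\lesssim b$ means $a\le Cb$.

\subsection{The algorithm}

Let $D(z)=p\cdot\nabla U(x)$. An exact trajectory has an \emph{apogee} at $t$ if $D(z_t)=0$ and $\frac{\md}{\md t}D(z_t)<0$. A leapfrog trajectory has one between $z_i$ and $z_{i+1}$ if $D(z_i)>0>D(z_{i+1})$. The apogees divide a trajectory into \emph{segments}. From a position $x$, an iteration consists of three steps.
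\begin{enumerate}
\item Draw $p\sim\mathsf N(0,I_d)$, and draw $\ell$ uniformly from $\{0,\dots,K\}$.
\item Form the \emph{path}: the segment containing $(x,p)$, the $\ell$ segments before it and the $K-\ell$ segments after it.
\item Draw a point from the path with probability proportional to $\pitil$, and keep its position.
\end{enumerate}
This is weighting Scheme 1 of Sherlock et al.\ (2023), for which every proposal is accepted. Under exact dynamics, Step 3 draws a time uniformly from the path. We call this sampler \emph{exact AAPS}.

To guard against instability, Sherlock et al.\ (2023) reject a leapfrog path whose energies have a range of $\Delta$ or more. We truncate the path instead. Fix $\Delta\ge1$, draw $u$ uniformly from $[0,\Delta)$ in Step 1, and call the intervals $[u+j\Delta,u+(j+1)\Delta)$, $j\in\mathbb Z$, \emph{bands}. In Step 2, integration in each direction also stops before the first state whose energy is outside the band of $H(x,p)$. We call this sampler \emph{leapfrog AAPS}.

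For a $\pi$-invariant chain $(X_i)$ at stationarity, define
\[
\cE(f)=\tfrac12\E\{f(X_1)-f(X_0)\}^2,\qquad \Gap=\inf_f\cE(f)/\Var_\pi f .
\]
Given $f\in L^2(\pi)$, let $Af$ be the mean of $f$ under Step 3, and let $F$ be the average of $Af$ over $\ell$. Thus $F$ is a function of $z$ and, for leapfrog AAPS, of $u$.

\begin{proposition}
\label{prop.basic}
For both samplers the path is almost surely finite, the kernel is $\pi$-reversible and positive semi-definite, and
\begin{equation}
\label{eq.dirichlet}
\E(f-F)^2\le\E(f-Af)^2=\cE(f).
\end{equation}
Along a trajectory, $F$ changes only at apogees and at changes of band. If $0\le f\le1$, then at an apogee with no change of band it changes by at most $1/(K+1)$.
\end{proposition}

The proof is in Appendix~\ref{app.basic}. It follows that each iteration contracts the $\chi^2$-divergence from $\pi$ by $(1-\Gap)^2$. At stationarity, an average of $f$ over $m$ iterations has variance at most $2\Var_\pi f/(m\,\Gap)$.

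\section{Spectral gaps}
\label{sec.gaps}

\subsection{The number of apogees per visit}
\label{sec.visit}

Let $c_0$ be the standard normal density at zero, and let $q$ be a standard Gaussian vector in the hyperplane $\nabla U(x)^\perp$. Under exact dynamics, Rice's formula states that for $\Theta\ge0$,
\begin{equation}
\label{eq.rice}
\E\sum_{\text{apogees }t\in[0,1]}\Theta(z_t)
=\int\frac{c_0}{|\nabla U|}\,\E_q\Big[\big(|\nabla U|^2-q^\top\nabla^2U\,q\big)_+\Theta(x,q)\Big]\md\pi .
\end{equation}
When $\Theta=1$, call the integrand $r(x)$; it is the rate of apogees at $x$. By \eqref{eq.convex}, $q^\top\nabla^2U\,q\ge0$, so $r\le c_0|\nabla U|$.

Call $g$ \emph{admissible} if $g\ge0$, $g$ and its weak gradient are $\pi$-integrable, and $\pi(g>0)\le3/4$. Define $N$ as the smallest constant such that
\begin{equation}
\label{eq.N}
\int r\,g\,\md\pi\le c_0N\int|\nabla g|\,\md\pi\qquad\text{for all admissible }g .
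\end{equation}
To interpret $N$, let $g$ approach the indicator of a smooth set. The left side becomes the rate of apogees in the set, and $c_0\int|\nabla g|\,\md\pi$ becomes the rate at which the trajectory enters it. Their ratio is the mean number of apogees per visit.

\begin{theorem}
\label{thm.exact}
If $K+1\ge100N$, then exact AAPS has $\Gap\ge c\gamma$.
\end{theorem}

Define the \emph{eccentricity}, $\xi$, as the supremum over the contours of $\pi$ of the ratio $\max|x|/\min|x|$ on the contour. For elliptical contours this is the ratio of the longest axis to the shortest. Let $\varrho(x)$ be the radius of the largest ball centred at $0$ inside $\{V\le V(x)\vee2\}$.

\begin{proposition}
\label{prop.ecc}
For every admissible $g$,
\[
\int\Big(|\nabla U|+\frac\beta\varrho\Big)g\,\md\pi\lesssim\frac{d\xi}{\gamma^2}\int|\nabla g|\,\md\pi .
\]
In particular, $N\lesssim d\xi/\gamma^2$.
\end{proposition}

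Theorem~\ref{thm.exact} and Proposition~\ref{prop.ecc} are proved in Appendix~\ref{app.exact}. Together they give the following.

\begin{corollary}
\label{cor.ecc}
If $K\ge Cd\xi/\gamma^2$, then exact AAPS has $\Gap\ge c\gamma$. If $\pi$ is log-concave and $K\ge Cd\xi$, then $\Gap\ge c$.
\end{corollary}

No length scale and no bound on a derivative enters the corollary. It applies uniformly to densities that come arbitrarily close to having kinks or hard walls. The threshold is linear in $\xi$, as was the best $K$ in the experiments of Sherlock et al.\ (2023).

\subsection{Small values of $K$}

Under curvature bounds no threshold is needed. Even with $K=0$, when exact AAPS has no tuning parameter, we obtain the same dependence on $d$ and $\nu$.

\begin{theorem}
\label{thm.smallK}
Let $d\ge3$, and suppose that $(L/\kappa)I_d\preceq\nabla^2(V^2)\preceq LI_d$ for some $L>0$ and $\kappa\ge1$. Then for every $K\ge0$, exact AAPS has $\Gap\ge c\gamma/\kappa^3$.
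\end{theorem}

Theorem~\ref{thm.smallK} is proved in Appendix~\ref{app.smallK}.

\subsection{The leapfrog implementation}

To control the discretisation error we need an envelope for the gradient and the Hessian.

\begin{assumptions}
\label{ass.env}
There are constants $G,\lambda>0$ and $N_w\ge1$, and a smooth function $w:\R^d\to(0,G]$, such that
\[
|\nabla U|\le w,\qquad|\nabla^2U|_\op\le\lambda w,\qquad|\nabla w|\le\lambda w,
\]
and $\int wg\,\md\pi\le N_w\int|\nabla g|\,\md\pi$ for all admissible $g$.
\end{assumptions}

\begin{theorem}
\label{thm.leap}
Under Assumptions~\ref{ass.env}, for any $\Delta\ge1$, if
\[
K\ge CN_w\qquad\text{and}\qquad\epsilon\le\frac{c}{d(\lambda N_w+G)},
\]
then leapfrog AAPS has $\Gap\ge c\gamma$.
\end{theorem}

Theorem~\ref{thm.leap} is proved in Appendix~\ref{app.leap}. The algorithm uses a single step size over the whole space, and it does not use $w$.

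\begin{remark}
The proof also applies with no stability check ($\Delta=\infty$), provided that the paths are then almost surely finite.
\end{remark}

The cost of an iteration is at most $n+2$ gradient evaluations, where $n$ is the number of states in the path. It can be bounded because leapfrog apogees are exactly the local minima of the speed. Indeed, the velocities $v_i=(x_{i+1}-x_i)/\epsilon$ satisfy $v_i=p_i-\epsilon\nabla U(x_i)/2$ and $v_{i-1}=p_i+\epsilon\nabla U(x_i)/2$, so
\begin{equation}
\label{eq.telescope}
\epsilon D(z_i)=\tfrac12|v_{i-1}|^2-\tfrac12|v_i|^2 .
\end{equation}

\begin{proposition}
\label{prop.cost}
Suppose that $\epsilon|\nabla U|\le2$ everywhere. At stationarity, for all $t>0$,
\[
\Prob(n>t)\lesssim\frac{e^\Delta(K+1)}{\epsilon t}\int\frac{d+\Delta+U-U(0)}{|\nabla U|}\,\md\pi .
\]
\end{proposition}

\begin{proof}
Let $R(z)=2\{H(z)-U(0)+\Delta\}+1$. For any two states $z$ and $z_i$ of a path, $|v_i|^2/2$ and $|v_{i-1}|^2/2$ are at most $|p_i|^2+1\le R(z)$. A segment consists of at most two runs on which $D$ has constant sign. By \eqref{eq.telescope}, the sum of $\epsilon|D|$ over the path is therefore at most $2(K+1)\min R$, the minimum being over the path.

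If $n>t$, at least half of the states thus satisfy $\epsilon|D|\le4(K+1)R/t$, and they carry a fraction at least $e^{-\Delta}/2$ of the weight of the path. Given the path, the current state is distributed according to these weights (Appendix~\ref{app.basic}). Hence
\[
\Prob(n>t)\le2e^\Delta\,\Prob(|s|\le aR),\qquad s=\frac{p\cdot\nabla U}{|\nabla U|},\qquad a=\frac{4(K+1)}{\epsilon t|\nabla U|}.
\]
Given $x$, the variable $s$ is standard normal and independent of $R_0=R-s^2$. The last event implies that $|s|\le2aR_0$ or $|s|\ge1/(2a)$, so its conditional probability is at most $Ca\,\E[R_0\mid x]$.
\end{proof}

\section{Toy targets}
\label{sec.toy}

\subsection{Student targets}

Let $V=(1+x^\top Jx)^{1/2}$, where the symmetric matrix $J$ has largest eigenvalue $1$ and smallest eigenvalue $\xi^{-2}$. Up to scale, $\pi$ is a general multivariate $t$ distribution with $\nu$ degrees of freedom, and $\nu=1$ is the Cauchy case.

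The next result quantifies a known obstruction (e.g.\ Betancourt, 2016): a momentum refreshment changes the energy by only about $\sqrt d$. It applies to exact dynamics with any valid rule for the integration time.

\begin{proposition}
\label{prop.upper}
Consider a sampler for this target that draws $p\sim\mathsf N(0,I_d)$ and then makes a $\pitil$-invariant move. If, at stationarity, the change in $H$ during the move has mean square at most $\Delta^2$, then $\Gap\le(\sqrt2+\Delta/\sqrt d)^2\gamma$.
\end{proposition}

\begin{proof}
The kinetic energy has law $\chi^2_d/2$ both before and after the move, so its change has mean square at most $2d$. Thus $\cE(U)\le(\sqrt{2d}+\Delta)^2/2$. Under $\pi$, $V^{-2}\sim\mathsf{Beta}(\nu/2,d/2)$, and so
\[
\Var_\pi U=\frac{\beta^2}4\sum_{k\ge0}\Big\{\frac1{(\nu/2+k)^2}-\frac1{(\beta/2+k)^2}\Big\}\ge\frac{\beta^2}4\Big(\frac2\nu-\frac2\beta\Big)=\frac d{2\gamma},
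\]
on comparing the sum with an integral.
\end{proof}

\begin{corollary}
\label{cor.t}
For the Student target with $1\le\nu\le d$:
\begin{enumerate}
\item If $d\ge3$, exact AAPS has $c\gamma/\xi^6\le\Gap\le2\gamma$ for every $K\ge0$.
\item Leapfrog AAPS with $\Delta=1$, $K\ge Cd\xi/\gamma^2$ and $\epsilon\le c\gamma^2/(d^2\xi)$ has $c\gamma\le\Gap\le5\gamma$. If also $\nu\ge2$, then at stationarity $\Prob(n>t)\le a/t$, where $a=CK\xi/(\gamma\epsilon)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds on the gap come from Proposition~\ref{prop.upper}. The first lower bound is Theorem~\ref{thm.smallK} with $\kappa=\xi^2$.

For the second, $|\nabla V|\le1$ and $|\nabla^2U|_\op\le\beta/V^2$, so we may take $w=\beta/V$, $G=\beta$ and $\lambda=1$. Since $\varrho\le2V$, Proposition~\ref{prop.ecc} gives $N_w=Cd\xi/\gamma^2$, and Theorem~\ref{thm.leap} applies.

Finally, $|\nabla U|\ge\beta(V^2-1)^{1/2}/(\xi V^2)$. With $B=V^{-2}$, the integral in Proposition~\ref{prop.cost} is at most $C\xi\,\E[B^{-3/4}(1-B)^{-1/2}]$. For $\nu\ge2$, this ratio of beta functions is at most $C\xi/\gamma$.
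\end{proof}

Consider $m$ stationary iterations in the second case, with $\nu\ge2$. Their average estimates any $f\in L^2(\pi)$ with variance at most $C\Var_\pi f/(\gamma m)$. Truncating each $n$ at $2am/\eta$ and applying Markov's inequality shows that, with probability at least $1-\eta$, they use at most $Cam\log(2m/\eta)/\eta$ gradient evaluations. The usual Monte Carlo rate therefore holds per gradient evaluation, up to a logarithm.

\subsection{Logistic targets}

Sherlock et al.\ (2023) also use products of logistic densities with scales in $[1,\xi]$. These are log-concave, with $|\nabla U|\le\sqrt d$ and $|\nabla^2U|_\op\le1$, so we may take $w=G=\sqrt d$ and $\lambda=1/\sqrt d$.

Bobkov and Houdr\'e (1997) show that the Cheeger constant of a product measure is at least $1/(2\sqrt6)$ times the smallest Cheeger constant of its factors. This gives $N_w=C\xi\sqrt d$. Leapfrog AAPS therefore has $\Gap\ge c$ whenever $K\ge C\xi\sqrt d$ and $\epsilon\le c/\{d(\xi+\sqrt d)\}$.

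\section{Discussion}
\label{sec.disc}

On convex measures, counting apogees supplies the position-dependent integration time whose value Livingstone et al.\ (2019) identified. It does so in any dimension, and it attains the largest order of spectral gap that is possible over the class for samplers of the kind in Proposition~\ref{prop.upper}.

The order $\gamma$ is the only quantity that we have shown to be sharp. The thresholds for $K$ and $\epsilon$, and the power of $\kappa$, are probably far from optimal. In particular, we do not claim that AAPS is cheaper than the methods that transform the space, to which Proposition~\ref{prop.upper} does not apply.

Three further restrictions remain. Theorem~\ref{thm.leap} needs a bounded gradient, so it does not cover Gaussian tails, although Theorem~\ref{thm.exact} does. It does not cover the original stability check, which discards the whole path. Finally, we have treated only Scheme 1, whereas Sherlock et al.\ (2023) recommend weights that include the squared jumping distance. With those weights $F$ is no longer constant on segments, and a further argument would be needed.

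\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Bakry, D., Coulhon, T., Ledoux, M. and Saloff-Coste, L. (1995) Sobolev inequalities in disguise. \emph{Indiana Univ. Math. J.}, \textbf{44}, 1033--1074.
\item Bakry, D., Gentil, I. and Ledoux, M. (2014) \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer.
\item Balasubramanian, K. (2026) A profile-separation framework for quantitative convergence of No-U-Turn samplers. arXiv:2608.06336.
\item Betancourt, M. (2016) Diagnosing suboptimal cotangent disintegrations in Hamiltonian Monte Carlo. arXiv:1604.00695.
\item Bobkov, S. G. and Houdr\'e, C. (1997) Isoperimetric constants for product probability measures. \emph{Ann. Probab.}, \textbf{25}, 184--205.
\item Borell, C. (1975) Convex set functions in $d$-space. \emph{Period. Math. Hungar.}, \textbf{6}, 111--136.
\item Bou-Rabee, N. (2026) Breaking resonance: square-root acceleration for Metropolis-adjusted randomized Hamiltonian Monte Carlo. arXiv:2611.32322.
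\item Brascamp, H. J. and Lieb, E. H. (1976) On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.}, \textbf{22}, 366--389.
\item Bre\v{s}ar, M. and Mijatovi\'c, A. (2026) Diffeomorphic Markov chain Monte Carlo: fast mixing for heavy-tailed distributions. arXiv:2608.04284.
\item Cao, Y., Lu, J. and Wang, L. (2023) On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. \emph{Arch. Ration. Mech. Anal.}, \textbf{247}, 90.
\item Chandrasekaran, K., Deshpande, A. and Vempala, S. (2009) Sampling harmonic concave functions: the limit of convexity based isoperimetry. arXiv:0906.2448.
\item Duane, S., Kennedy, A. D., Pendleton, B. J. and Roweth, D. (1987) Hybrid Monte Carlo. \emph{Phys. Lett. B}, \textbf{195}, 216--222.
\item Eberle, A. and L\"orler, F. (2024) Space-time divergence lemmas and optimal non-reversible lifts of diffusions on Riemannian manifolds with boundary. arXiv:2412.16710.
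\item Gruffaz, S., Kim, K., Guehtar, F., Duval-decaix, H. and Trautmann, P. (2026) A theoretical comparison of No-U-Turn sampler variants. arXiv:2603.18640.
\item Gustafsson, B. and Sakai, M. (1994) Properties of some balayage operators, with applications to quadrature domains and moving boundary problems. \emph{Nonlinear Anal.}, \textbf{22}, 1221--1245.
\item Hoffman, M. D. and Gelman, A. (2014) The No-U-Turn sampler. \emph{J. Mach. Learn. Res.}, \textbf{15}, 1593--1623.
\item Johnson, L. T. and Geyer, C. J. (2012) Variable transformation to obtain geometric ergodicity in the random-walk Metropolis algorithm. \emph{Ann. Statist.}, \textbf{40}, 3050--3076.
\item Kolesnikov, A. V. and Milman, E. (2017) Brascamp--Lieb-type inequalities on weighted Riemannian manifolds with boundary. \emph{J. Geom. Anal.}, \textbf{27}, 1680--1702.
\item Kook, Y. and Vempala, S. S. (2026) Spectral gaps of hit-and-run and coordinate hit-and-run. arXiv:2608.16878.
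\item Livingstone, S., Betancourt, M., Byrne, S. and Girolami, M. (2019) On the geometric ergodicity of Hamiltonian Monte Carlo. \emph{Bernoulli}, \textbf{25}, 3109--3138.
\item Milinanni, F., Farghly, T. and Yang, J. (2026) Rapid mixing of stereographic MCMC for heavy-tailed sampling. arXiv:2610.18513.
\item Mitra, S., Srinivasan, V., Wang, X. and Wibisono, A. (2026) Accelerated mixing time of randomized Hamiltonian Monte Carlo. arXiv:2607.12902.
\item Neal, R. M. (2011) MCMC using Hamiltonian dynamics. In \emph{Handbook of Markov Chain Monte Carlo}, 113--162. CRC Press.
\item Oberd\"orster, S. (2025) On accelerated mixing of the No-U-turn sampler. arXiv:2507.13259.
\item Ohta, S. (2016) $(K,N)$-convexity and the curvature-dimension condition for negative $N$. \emph{J. Geom. Anal.}, \textbf{26}, 2067--2096.
\item Ouyang, Y., Spector, D. and Stockdale, C. B. (2026) A dimension-free weak-type $(1,1)$ bound for the vector Riesz transform. Preprint.
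\item Sherlock, C., Urbas, S. and Ludkin, M. (2023) The apogee to apogee path sampler. \emph{J. Comput. Graph. Statist.}, \textbf{32}, 1436--1446. arXiv:2112.08187.
\end{list}}

\appendix

\section{Proof of Proposition \ref{prop.basic}}
\label{app.basic}

\begin{proof}
\emph{Exact paths are finite.} The set $\Sigma=\{(x,p):x\ne0,\ D=0\}$ is a smooth hypersurface, and $\frac{\md}{\md t}D=p^\top\nabla^2U\,p-|\nabla U|^2$. There are no apogees at $x=0$, where this derivative is non-negative. The area formula for the map $(t,z)\mapsto z_t$ on $\R\times\Sigma$ gives \eqref{eq.rice}. The critical points of this map are the tangencies, so by Sard's theorem almost every trajectory meets $\Sigma$ only transversally.

The sets $\{H\le a\}$ are compact and invariant, so by \eqref{eq.rice} apogees almost surely do not accumulate. On almost every trajectory $U(x_t)$ is non-constant. By Poincar\'e recurrence it has local maxima exceeding $U(0)$ at arbitrarily large positive and negative times, and these are apogees.

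\emph{Leapfrog paths are finite.} Almost surely $D(z_i)\ne0$ for all $i$. If the path is infinite in the forward direction, then the $z_i$ stay in some set $\{H\le a\}$ and $D(z_i)$ eventually has constant sign. By \eqref{eq.telescope}, $|v_i|$ is then eventually strictly monotone. The set of points whose forward trajectory stays in $\{H\le a\}$ is forward invariant and has finite volume, so Poincar\'e recurrence shows that this event is null. The backward direction is the same.

\emph{Step 3 is a conditional expectation.} Regard $\ell$ as a label that increases by $1$, modulo $K+1$, at each apogee. The dynamics of $(z,\ell,u)$ preserve the product of Lebesgue measure and the uniform laws of $\ell$ and $u$. Cut each trajectory where the label returns to $0$ and, for leapfrog AAPS, where the band changes. The resulting pieces are exactly the paths, and Step 3 draws from the conditional law of $(z,\ell,u)$ given its piece.

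Thus $A$ is an orthogonal projection, and the kernel is its compression to functions of $x$. This gives reversibility, positivity and $\cE(f)=\E(f-Af)^2$. Jensen's inequality completes \eqref{eq.dirichlet}.

Finally, $F$ is the average of the means of $f$ over the $K+1$ paths that contain the current segment. Adjacent segments in the same band have $K$ of these paths in common.
\end{proof}

\section{Three lemmas}
\label{app.lemmas}

Let $\Lambda h=-\tr\nabla^2h+\nabla U\cdot\nabla h$ be the self-adjoint operator on $L^2(\pi)$ associated with the form $\|\nabla h\|^2$ on $H^1(\pi)$. Its kernel consists of the constants, and $C_c^\infty$ is a core (Bakry et al., 2014, Chapter 3). For a vector field $Y$, put $\dv_\pi Y=\dv Y-\nabla U\cdot Y$. If $Y\in H^1$ has compact support, two integrations by parts give Bochner's identity,
\begin{equation}
\label{eq.bochner}
\int(\dv_\pi Y)^2\,\md\pi=\int\big[\tr\{(\nabla Y)^2\}+Y^\top\nabla^2U\,Y\big]\,\md\pi .
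\end{equation}
For $h\in C_c^\infty$, the derivative of $p\cdot\nabla h(x)$ along the exact dynamics is
\[
\psi(x,p)=p^\top\nabla^2h\,p-\nabla U\cdot\nabla h,\qquad\text{and}\qquad\E[\psi\mid x]=-\Lambda h .
\]

\begin{lemma}
\label{lem.bochner}
For $h\in C_c^\infty$,
\[
\|\tr\nabla^2h\|^2\le\frac{6d}\gamma\|\Lambda h\|^2,\qquad\big\||\nabla^2h|_\op\big\|\le5\|\Lambda h\|,\qquad\|\psi\|\le\frac4{\sqrt\gamma}\|\Lambda h\| .
\]
\end{lemma}

\begin{proof}
Put $a=\tr\nabla^2h$, $b=\Lambda h$ and $T=\nabla^2h-(a/d)I_d$. Then $\nabla U\cdot\nabla h=a+b$. By \eqref{eq.bochner} with $Y=\nabla h$, and \eqref{eq.convex},
\[
\|b\|^2\ge\int\Big\{|T|^2+\frac{a^2}d-\frac{(a+b)^2}\beta\Big\}\md\pi
=\|T\|^2+\frac\gamma d\Big\|a-\frac d\nu b\Big\|^2-\frac1\nu\|b\|^2 .
\]
Since $\nu\ge1$, we obtain $\|T\|^2\le2\|b\|^2$ and $\|a\|\le(\sqrt{2d/\gamma}+d/\nu)\|b\|$. The first claim follows because $d/\nu\le\sqrt{d/\gamma}$. The second follows from $|\nabla^2h|_\op\le|T|+|a|/d$ and $d\gamma\ge2/3$. For the third, $\|\psi\|^2=\|b\|^2+2\|T\|^2+2\|a\|^2/d$ and $\gamma\le1/2$.
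\end{proof}

Consequently, if $h_k\in C_c^\infty$ converges to $h\in\Dom(\Lambda)$ in the graph norm, then $\nabla h_k\to\nabla h$ in $H^1(\pi)$. The second bound therefore holds on $\Dom(\Lambda)$.

\begin{lemma}
\label{lem.obstacle}
Let $0<\pi(S)\le1/2$. There is an $h\in\Dom(\Lambda)$ such that $|\nabla h|$ is admissible,
\[
\|\Lambda h\|^2\le2\pi(S),\qquad\int\big|\nabla|\nabla h|\big|\,\md\pi\le\int|\nabla^2h|_\op\,\md\pi\le9\pi(S),
\]
and $\langle f,\Lambda h\rangle\ge0.99\,\pi(S)-\frac23\pi(S')$ whenever $1_S\le f\le1_{S'}$.
\end{lemma}

\begin{proof}
For $\eta>0$, let $h$ be the unique minimiser over $H^1(\pi)$ of
\[
\tfrac12\|\nabla h\|^2+\tfrac\eta2\|h\|^2-\langle1_S,h\rangle+\tfrac23\int h_+\,\md\pi .
\]
Replacing $h$ by $h_+$ does not increase this functional, so $h\ge0$. The last term is convex and continuous on $L^2(\pi)$. The optimality condition therefore states that $h\in\Dom(\Lambda)$ and
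\begin{equation}
\label{eq.obstacle}
\Lambda h+\eta h=1_S-\sigma,\qquad0\le\sigma\le\tfrac23,\qquad\sigma=\tfrac23\text{ on }\{h>0\}.
\end{equation}
Integrating gives $\int\sigma\,\md\pi\le\pi(S)$. Hence
\[
\pi(h>0)\le\tfrac32\pi(S)\le\tfrac34,\qquad\|1_S-\sigma\|^2\le\tfrac53\pi(S).
\]

We claim that $k=\eta h$ tends to $0$ in $L^2(\pi)$ as $\eta\downarrow0$. Multiplying \eqref{eq.obstacle} by $k$ and integrating gives
\[
\eta^{-1}\|\nabla k\|^2+\|k\|^2=\langle1_S-\tfrac23,k\rangle\le\|k\| .
\]
So $\|k\|\le1$ and $\|\nabla k\|^2\le\eta$. In any ball of probability at least $7/8$, $k$ vanishes on a set of probability at least $1/8$. The Poincar\'e inequality on such balls shows that $k\to0$ locally in $L^2$, and hence weakly in $L^2(\pi)$. The last display then gives $\|k\|\to0$.

Fix $\eta$ so small that $\|k\|\le\pi(S)/100$. The bounds on $\|\Lambda h\|$ and $\langle f,\Lambda h\rangle$ follow from \eqref{eq.obstacle}. Since $h$ and $\nabla h$ are in $H^1(\pi)$, both $\nabla h$ and $\nabla^2h$ vanish almost everywhere on $\{h=0\}$. Thus $|\nabla h|$ is admissible. By Cauchy--Schwarz and Lemma~\ref{lem.bochner},
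\[
\int|\nabla^2h|_\op\,\md\pi\le5\,\pi(h>0)^{1/2}\|\Lambda h\|\le9\pi(S).\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem.trunc}
Suppose that $0.8\,\pi(S)-0.68\,\pi(S')\le B\,\cE(f)$ whenever $\pi(S)>0$, $\pi(S')\le1/2$ and $1_S\le f\le1_{S'}$. Then $\Gap\ge c/B$.
\end{lemma}

\begin{proof}
Let $g\in L^2(\pi)$ be non-negative with $\pi(g>0)\le1/2$. For $j\in\mathbb Z$, put $t_j=1.05^j$, $S_j=\{g\ge t_j\}$ and
\[
f_j=1\wedge\frac{(g-t_{j-1})_+}{t_j-t_{j-1}},\qquad\text{so that}\qquad1_{S_j}\le f_j\le1_{S_{j-1}} .
\]
The increments of the functions $(t_j-t_{j-1})f_j$ between two points have the same sign and sum to the increment of $g$. Hence $\sum_jt_j^2\cE(f_j)\lesssim\cE(g)$.

Multiply the hypothesis for $f_j$ by $t_j^2$ and sum over $j$; it holds trivially if $\pi(S_j)=0$. The sum $\sum_jt_j^2\pi(S_j)$ is finite and comparable to $\|g\|^2$, and $0.68\times1.05^2<0.75$. We obtain $\|g\|^2\lesssim B\,\cE(g)$.

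For general $f$ with median $m$, apply this to $(f-m)_+$ and $(f-m)_-$, whose Dirichlet forms sum to at most $\cE(f)$.
\end{proof}

\section{Proofs of results in Section \ref{sec.visit}}
\label{app.exact}

\subsection{Proof of Theorem \ref{thm.exact}}

\begin{proof}
Let $0\le f\le1$ and $h\in C_c^\infty$. Then
\[
-\langle f,\Lambda h\rangle=\E[f\psi]=\E[(f-F)\psi]+\E[F\psi].
\]
The first term is at most $\cE(f)^{1/2}\|\psi\|$ in modulus, by \eqref{eq.dirichlet}.

For the second, integrate $F\psi$ by parts along the trajectory over $t\in[0,1]$. The terms at $t=0$ and $t=1$ cancel in expectation, by stationarity. Only the jumps of $F$ remain, so Proposition~\ref{prop.basic} gives
\[
|\E[F\psi]|\le\frac1{K+1}\,\E\sum_{\text{apogees }t\in[0,1]}|p_t\cdot\nabla h(x_t)| .
\]
The factor $(|\nabla U|^2-q^\top\nabla^2U\,q)_+$ in \eqref{eq.rice} is even and log-concave in $q$. A standard Gaussian law reweighted by such a factor is centred, with covariance at most the identity (Brascamp and Lieb, 1976). The last expectation is therefore at most $\int r|\nabla h|\,\md\pi$. With Lemma~\ref{lem.bochner},
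\begin{equation}
\label{eq.key}
|\langle f,\Lambda h\rangle|\le4\Big\{\frac{\cE(f)}\gamma\Big\}^{1/2}\|\Lambda h\|+\frac1{K+1}\int r|\nabla h|\,\md\pi .
\end{equation}

Next we extend \eqref{eq.key} to $h\in\Dom(\Lambda)$. The function $r$ is locally bounded. Applying \eqref{eq.N} to a smooth $g$ that vanishes on a large ball and equals $1$ outside a larger one shows that $\int r\,\md\pi<\infty$. Let $h_k\to h$ in the graph norm, with $h_k\in C_c^\infty$. Then $g_k=|\nabla h_k-\nabla h|\to0$ in $H^1(\pi)$, and its median $m_k$ tends to $0$. By \eqref{eq.N} for $(g_k-m_k)_+$,
\[
\int rg_k\,\md\pi\le m_k\int r\,\md\pi+N\int|\nabla g_k|\,\md\pi\to0 ,
\]
which gives the extension.

Now let $1_S\le f\le1_{S'}$ with $\pi(S)>0$ and $\pi(S')\le1/2$, and take $h$ from Lemma~\ref{lem.obstacle}. By \eqref{eq.N}, $\int r|\nabla h|\,\md\pi\le9N\pi(S)$. Since $K+1\ge100N$, \eqref{eq.key} gives
\[
0.99\,\pi(S)-\tfrac23\pi(S')\le\Big\{\frac{32\,\cE(f)\pi(S)}\gamma\Big\}^{1/2}+0.09\,\pi(S)\le0.19\,\pi(S)+\frac{80}\gamma\cE(f).
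\]
Lemma~\ref{lem.trunc} applies with $B=80/\gamma$.
\end{proof}

\subsection{Proof of Proposition \ref{prop.ecc}}

\begin{proof}
Assume that $\xi<\infty$. Let $\Omega_v=\{V\le v\}$, and let $\rho(v)$ be the radius of the largest ball centred at $0$ inside $\Omega_v$. Thus $\varrho=\rho(V\vee2)$. Since $V$ is convex, $\rho$ is concave and increasing on $[1,\infty)$, and $\rho(v)\le v\rho(2)$ for $v\ge2$. Write $I=\int|\nabla g|\,\md\pi$.

\emph{The central region.} Let $v_*=1+1000/\gamma$ and $\Omega=\Omega_{v_*}$. We first show that $\pi(\Omega)\ge7/8$. For $X\sim\pi$, draw $T\ge V(X)$ with conditional density proportional to $v^{-\beta-1}$. Its marginal density is proportional to $v^{-\beta-1}\mathrm{vol}(\Omega_v)$. By convexity, $\mathrm{vol}(\Omega_v)/(v-1)^d$ is non-increasing. So $T-1$ is stochastically smaller than a variable with density proportional to $y^d(1+y)^{-\beta-1}$.

This variable is a ratio $\Gamma_{d+1}/\Gamma_\nu$ of independent gamma variables with the indicated shapes. For $s=1000^{-1/2}$ we have $\Prob(\Gamma_{d+1}>(d+1)/s)\le s$ and $\Prob(\Gamma_\nu<s\nu)\le(es)^\nu\le es$. Since $(d+1)/\nu\le1/\gamma$, it follows that $\Prob(T>v_*)\le(1+e)s<1/8$.

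We use Theorem 4 of Chandrasekaran et al.\ (2009). It states that a density whose $-1/(d-1)$ power is convex, on a convex support of diameter $\delta$, has Cheeger constant at least $1/\delta$. For the restriction of $\pi$ to $\Omega$, this gives $\int_\Omega|g-m|\,\md\pi\le\delta I$, where $m$ is a median and $\delta\le2\xi v_*\rho(2)$. An admissible $g$ vanishes on a subset of $\Omega$ of probability at least $1/8$, so $m\le8\delta I$. Hence
\begin{equation}
\label{eq.central}
\int_\Omega g\,\md\pi\le9\delta I\lesssim\frac{\xi\rho(2)}\gamma I .
\end{equation}

\emph{A radial vector field.} Let $Y=x/\varrho(x)$ and $Q=Y\cdot\nabla U$. Then $|Y|\le\xi$, and $\dv Y\le d/\varrho$ almost everywhere, because $\varrho$ is non-decreasing along rays. Convexity gives $x\cdot\nabla V\ge V-1$, so
\begin{equation}
\label{eq.Q}
Q\ge\frac\beta\varrho\Big(1-\frac1V\Big)\ge0 .
\end{equation}
Integration by parts, with a cutoff at infinity, gives
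\[
\int Qg\,\md\pi\le\int\frac d\varrho\,g\,\md\pi+\xi I<\infty .
\]
Outside $\Omega$ we have $V\ge2/\gamma$. As $d/\beta=1-\gamma$, \eqref{eq.Q} shows that $d/\varrho\le(1-\gamma/2)Q$ there. Absorbing this part and using \eqref{eq.central},
\begin{equation}
\label{eq.Qbound}
\frac\gamma2\int Qg\,\md\pi\le\frac d{\rho(2)}\int_\Omega g\,\md\pi+\xi I\lesssim\frac{d\xi}\gamma I .
\end{equation}

Finally, for $x\neq0$ the point $y=\varrho\nabla V/|\nabla V|$ satisfies $V(y)\le V(x)\vee2$. The inequality $V(y)\ge V(x)+\nabla V(x)\cdot(y-x)$ then gives $\varrho|\nabla V|\le x\cdot\nabla V+(2-V)_+$. Together with \eqref{eq.Q}, this shows that
\[
|\nabla U|+\frac\beta\varrho\le3Q+\frac{2\beta}{\rho(2)}1\{V\le2\}.
\]
The result follows from \eqref{eq.central}, \eqref{eq.Qbound} and $\beta\le2d$.
\end{proof}

\section{Proof of Theorem \ref{thm.smallK}}
\label{app.smallK}

\begin{proof}
We build a test function that vanishes at every apogee. Let $e=\nabla U/|\nabla U|$ and $s=p\cdot e$. Choose a linear combination $\chi$ of $1-\cos s$ and $1-\cos2s$ such that $\E\chi(s)=\E[s^2\chi(s)]=1$; this linear system is non-singular. Then $\chi(0)=0$ and $\E[\chi(s)pp^\top\mid x]=I_d$.

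For $h\in C_c^\infty$, put $\varphi=\chi(s)\,p\cdot\nabla h$. Almost every trajectory avoids $x=0$, and along it
\[
\dot\varphi=\chi(s)\psi+\chi'(s)\,\dot s\;p\cdot\nabla h,\qquad\dot s=p^\top(\nabla e)p-|\nabla U| .
\]
Given $x$, $\dot s$ has mean $\dv_\pi e$ and variance at most $2|\nabla e|^2$. Write $g=|\nabla h|$ and $b=\Lambda h$. The $L^4$ and $L^2$ norms of Gaussian polynomials of degree at most two are comparable, so
\begin{equation}
\label{eq.phidot}
\|\dot\varphi\|^2\lesssim\|\psi\|^2+\int g^2\{(\dv_\pi e)^2+|\nabla e|^2\}\,\md\pi .
\end{equation}

Let $W=V^2$ and $\omega^2=\beta L/(2W)$. Since $\nabla^2U=\beta\nabla^2W/(2W)-2\nabla U\nabla U^\top/\beta$,
\[
\frac{\omega^2}\kappa I_d-\frac2\beta\nabla U\nabla U^\top\preceq\nabla^2U\preceq\omega^2I_d .
\]
By \eqref{eq.bochner} with $Y=\nabla h$, and Lemma~\ref{lem.bochner},
\begin{equation}
\label{eq.omega}
\|\omega g\|^2\le\kappa\Big(\|b\|^2+\frac2\beta\|b+\tr\nabla^2h\|^2\Big)\lesssim\frac\kappa\gamma\|b\|^2,\qquad\|\nabla g\|\le5\|b\| .
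\end{equation}

As $e=\nabla W/|\nabla W|$ and $|\nabla W|\ge L|x|/\kappa$, we have $|\nabla e|^2\le d\kappa^2/|x|^2$. Also $x\cdot\nabla U\le\omega^2|x|^2$. Integrating $\dv_\pi(g^2x/|x|^2)$ therefore gives
\[
(d-2)\big\|g/|x|\big\|^2\le\|\omega g\|^2+2\big\|g/|x|\big\|\,\|\nabla g\| .
\]
Since $d\ge3$, it follows that
\[
\int g^2|\nabla e|^2\,\md\pi\lesssim\kappa^2(\|\omega g\|^2+\|\nabla g\|^2).
\]
Applying \eqref{eq.bochner} to $Y=ge$, for which $\dv_\pi Y=g\dv_\pi e+e\cdot\nabla g$, gives
\[
\int g^2(\dv_\pi e)^2\,\md\pi\lesssim\|\nabla g\|^2+\|\omega g\|^2+\int g^2|\nabla e|^2\,\md\pi .
\]
With \eqref{eq.phidot} and \eqref{eq.omega}, we conclude that $\|\dot\varphi\|^2\lesssim\kappa^3\|b\|^2/\gamma$.

For $f\in C_c^\infty$, stationarity gives
\[
\E[f\dot\varphi]=-\E[(p\cdot\nabla f)\varphi]=-\langle\nabla f,\nabla h\rangle=-\langle f,\Lambda h\rangle .
\]
Also $\E[F\dot\varphi]=0$, because $F$ jumps only where $\varphi=0$. By \eqref{eq.dirichlet},
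\[
|\langle f,\Lambda h\rangle|\le\cE(f)^{1/2}\|\dot\varphi\|\lesssim\{\kappa^3\cE(f)/\gamma\}^{1/2}\|\Lambda h\| .
\]
The functions $\Lambda h$ are dense in the centred subspace of $L^2(\pi)$, so $\Var_\pi f\lesssim\kappa^3\cE(f)/\gamma$. This extends to all $f\in L^2(\pi)$ by density.
\end{proof}

\section{Proof of Theorem \ref{thm.leap}}
\label{app.leap}

\begin{proof}
We prove a discrete version of \eqref{eq.key}. Put $\alpha=\epsilon d(\lambda N_w+G)$, and assume that $\alpha\le1/2$ and $K\ge1$. Then
\[
\epsilon G\le\alpha/d,\qquad\epsilon\lambda\le\alpha/(dN_w).
\]
Fix $f$ with $0\le f\le1_{S'}$, and $h\in C_c^\infty$. Write
\[
I=\int|\nabla^2h|_\op\,\md\pi+\frac1{N_w}\int w|\nabla h|\,\md\pi,\qquad\theta=\alpha\{\pi(S')/d\}^{1/2}.
\]

\emph{Changes of variable.} Let $\fm$ denote any function of the form $C\exp(C|p|/\sqrt d)$. Then $1+|p|\le\sqrt d\,\fm$, and $\E\fm\le C$. By Cauchy--Schwarz and the comparability of Gaussian moments, $\E[\fm\psi^2]\lesssim\|\psi\|^2$.

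We use the volume-preserving maps $\Psi=\Phi_t$ and $\Psi(x,p)=(x+tv,v)$, where $v=p-s\nabla U(x)/2$ and $|s|,|t|\le\epsilon$. Each moves the position by at most $\epsilon(1+|p|)$ and the momentum by at most $\epsilon G$. Hence $|H\circ\Psi-H|\le2\alpha(1+|p|)/d$, and
\begin{equation}
\label{eq.ratio}
(\pitil\circ\Psi/\pitil)^{\pm1}=1+O(\alpha\fm/\sqrt d).
\end{equation}
Over such a displacement $w$ changes by a factor of at most $\fm$, and $\fm$ may be evaluated at either end.

For a full step, write $v=p-\epsilon\nabla U(x_0)/2$, so that $x_1=x_0+\epsilon v$. The energy error $\delta H=H\circ\Phi-H$ is
\[
U(x_1)-U(x_0)-\tfrac\epsilon2v\cdot\{\nabla U(x_0)+\nabla U(x_1)\}+\tfrac{\epsilon^2}8\{|\nabla U(x_1)|^2-|\nabla U(x_0)|^2\}.
\]
By Taylor's theorem, for any $y$ on the chord $[x_0,x_1]$,
\begin{equation}
\label{eq.dH}
|\delta H|\le\epsilon^2d\lambda\,w(y)\,\fm\le\alpha^2\fm/d .
\end{equation}

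\emph{Step 1: short moves are controlled by $\cE$.} We show that
\begin{equation}
\label{eq.short}
\|f\circ\Phi_t-f\|\lesssim\cE(f)^{1/2}+\theta\qquad\text{for }|t|\le\epsilon .
\end{equation}
Let $E$ be the event that $z_0$ and $z_1$ lie in the same path. On $E$ they have the same value of $Af$. By \eqref{eq.dirichlet} and a change of variables,
\[
\E\big[(1\wedge e^{-\delta H})\,1_E\,(f\circ\Phi-f)^2\big]\le4\cE(f).
\]
Averaging over $\ell$ and $u$ gives $\Prob(E\mid z)\ge(1-|\delta H|)_+/2$, so $(1\wedge e^{-\delta H})\Prob(E\mid z)\ge1/2-|\delta H|$. With \eqref{eq.dH} and \eqref{eq.ratio}, this proves \eqref{eq.short} for $t=\epsilon$.

For other $t$, let $k=\sqrt\pi f$, let $\phi$ be the standard Gaussian density, and define
\[
\mathcal D(t)^2=\iint|k(x+tv)-k(x)|^2\phi(v)\,\md v\,\md x .
\]
By Plancherel's theorem, $\mathcal D(t)^2$ is a constant multiple of $\int|\hat k(\zeta)|^2(1-e^{-t^2|\zeta|^2/2})\,\md\zeta$, and so is non-decreasing in $|t|$. On the other hand, $\|f\circ\Phi_t-f\|$ is the $L^2(\md x\,\md v)$ norm of
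\[
\{f(x+tv)-f(x)\}\,\big[\pi(x)\,\phi\{v+t\nabla U(x)/2\}\big]^{1/2}.
\]
By \eqref{eq.ratio}, the square root equals each of $\{\pi(x+tv)\phi(v)\}^{1/2}$ and $\{\pi(x)\phi(v)\}^{1/2}$ up to a factor $1+O(\alpha\fm/\sqrt d)$. Thus $\|f\circ\Phi_t-f\|$ and $\mathcal D(t)$ differ by $O(\theta)$, and \eqref{eq.short} follows from the monotonicity of $\mathcal D$.

\emph{Step 2: a discrete version of $\psi$.} Let $\mu(\md t)=\epsilon^{-2}(\epsilon-|t|)\,\md t$, a probability measure on $[-\epsilon,\epsilon]$. Define
\[
\Gamma=\frac{h(x_1)-2h(x_0)+h(x_{-1})}{\epsilon^2},\qquad\bar\psi=\int\psi\circ\Phi_t\,\mu(\md t).
\]
Write $\Phi_t(z)=(y_t,p_t)$ and $\delta_t=\nabla U(y_t)-\nabla U(x)$. Then $\Gamma=\int\frac{\md^2}{\md t^2}h(y_t)\,\mu(\md t)$, with $\dot y_t=p_t+t\delta_t/2$ and $\ddot y_t=-\nabla U(y_t)+\delta_t$. Since $|\delta_t|\le\epsilon\sqrt d\,\lambda w(y_t)\fm$,
\[
\Big|\frac{\md^2}{\md t^2}h(y_t)-\psi\circ\Phi_t\Big|\le\fm\Big\{\epsilon^2d\lambda G\,|\nabla^2h(y_t)|_\op+\epsilon\sqrt d\,\lambda\,w(y_t)|\nabla h(y_t)|\Big\}.
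\]
Changing variables with \eqref{eq.ratio} gives
\begin{equation}
\label{eq.Gamma}
\E|\Gamma-\bar\psi|\lesssim\alpha I,\qquad\|\bar\psi\|\lesssim\|\psi\| .
\end{equation}
Similarly,
\[
\E[f\bar\psi]=\int\E\Big[(f\circ\Phi_{-t})\,\psi\,\frac{\pitil\circ\Phi_{-t}}{\pitil}\Big]\mu(\md t).
\]
By \eqref{eq.ratio} and \eqref{eq.short}, this differs from $\E[f\psi]=-\langle f,\Lambda h\rangle$ by at most $C\{\cE(f)^{1/2}+\theta\}\|\psi\|$. Splitting $f=(f-F)+F$ and using \eqref{eq.dirichlet} and \eqref{eq.Gamma},
\begin{equation}
\label{eq.reduce}
|\langle f,\Lambda h\rangle|\lesssim\{\cE(f)^{1/2}+\theta\}\|\psi\|+\alpha I+|\E[F\Gamma]| .
\end{equation}

\emph{Step 3: summation by parts.} We have $\Gamma=\tau-\tau\circ\Phi^{-1}$, where
\[
\tau=\frac{h(x_1)-h(x_0)}{\epsilon^2}=\frac1{\epsilon^2}\int_0^\epsilon v\cdot\nabla h(x_0+tv)\,\md t .
\]
Since $\Phi$ preserves volume, $\E[F\Gamma]=\E[\tau\{F-(F\circ\Phi)e^{-\delta H}\}]$. Given $z$, the band changes between $z_0$ and $z_1$ with probability at most $|\delta H|$. Let $\mathcal A$ be the event that there is an apogee between them. Proposition~\ref{prop.basic} gives
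\begin{equation}
\label{eq.parts}
|\E[F\Gamma]|\le\frac{\E[|\tau|1_{\mathcal A}]}{K+1}+\E\big[|\tau|\{|\delta H|+|e^{-\delta H}-1|\}\big].
\end{equation}
For each $t$, change variables to $(y,v)=(x_0+tv,v)$. We have $\E[\fm\,|v\cdot\nabla h(y)|\mid y]\lesssim|\nabla h(y)|$. By \eqref{eq.ratio} and \eqref{eq.dH}, the last term in \eqref{eq.parts} is therefore at most
\[
C\epsilon d\lambda\int w|\nabla h|\,\md\pi\lesssim\alpha I .
\]

\emph{Step 4: the rate of leapfrog apogees.} Let $y$ be on the chord $[x_0,x_1]$, and let $\mathcal B$ be the event that $U$ oscillates by more than $1$ on the chord. The oscillation is at most $\epsilon\sqrt d\,w(y)\fm$. Squaring this and using $\epsilon dG\le1$ gives $1_{\mathcal B}\le\epsilon w(y)\fm$. We claim that
\begin{equation}
\label{eq.slab}
|v\cdot\nabla U(y)|\le2\epsilon|\nabla U(y)|^2\qquad\text{on }\mathcal A\setminus\mathcal B .
\end{equation}

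Off $\mathcal B$, $V$ varies on the chord by a factor of less than $2$. Write $x_1=y+sv$ with $0\le s\le\epsilon$. Then $\nabla V(x_1)=\nabla V(y)+sMv$, where $M\succeq0$ is an average of $\nabla^2V$ over $[y,x_1]$. As $\beta\nabla^2V/V=\nabla^2U+\nabla U\nabla U^\top/\beta$, we have $\beta|M|_\op/V(y)\le2(\lambda G+G^2)$.

The condition $D(z_1)<0$ states that $v\cdot\nabla U(x_1)<\epsilon|\nabla U(x_1)|^2/2$. In terms of $V$, and using $|Mv|^2\le|M|_\op\,v^\top Mv$, it implies that
\[
v\cdot\nabla V(y)+s\,v^\top Mv\le\frac{2\epsilon\beta}{V(y)}\big\{|\nabla V(y)|^2+s^2|M|_\op\,v^\top Mv\big\}.
\]
Since $4\epsilon^2(\lambda G+G^2)\le1$, the last term is absorbed by the left side. This leaves $v\cdot\nabla U(y)\le2\epsilon|\nabla U(y)|^2$. The condition $D(z_0)>0$ gives the lower bound in \eqref{eq.slab} in the same way, with $v$ reversed.

On $\mathcal A\setminus\mathcal B$, the component of $v$ along $\nabla U(y)$ is thus at most $2\epsilon w(y)\le1$ in modulus. Change variables to $(y,v)$ as before, and condition on this component, which has a standard normal law. Adding the contribution from $\mathcal B$, we obtain
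\[
\E[|\tau|1_{\mathcal A}]\lesssim\frac1{\epsilon^2}\int_0^\epsilon\int\epsilon\,w|\nabla h|\,\md\pi\,\md t\le N_wI .
\]

\emph{Step 5: conclusion.} Combine \eqref{eq.reduce}, \eqref{eq.parts} and Step 4 with Lemma~\ref{lem.bochner} and $d\gamma\ge2/3$. This gives
\[
|\langle f,\Lambda h\rangle|\lesssim\Big[\Big\{\frac{\cE(f)}\gamma\Big\}^{1/2}+\alpha\,\pi(S')^{1/2}\Big]\|\Lambda h\|+\Big(\alpha+\frac{N_w}{K+1}\Big)I .
\]
Since $w$ is bounded, both sides are continuous in the graph norm, so this holds for all $h\in\Dom(\Lambda)$.

Let $1_S\le f\le1_{S'}$ with $\pi(S)>0$ and $\pi(S')\le1/2$, and take $h$ from Lemma~\ref{lem.obstacle}. By Assumptions~\ref{ass.env}, $I\le18\pi(S)$. Hence
\[
0.99\,\pi(S)-\tfrac23\pi(S')\le0.1\,\pi(S)+\frac C\gamma\cE(f)+C\Big(\alpha+\frac{N_w}{K+1}\Big)\pi(S').
\]
If $\alpha$ and $N_w/K$ are below a sufficiently small universal constant, the last term is at most $0.01\,\pi(S')$. Lemma~\ref{lem.trunc} then applies with $B=C/\gamma$.
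\end{proof}

\end{document}
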